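# SKIPPING TRANSITIONS IN MARKOV CHAIN SIMULATION WITH AN APPROXIMATE MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much simulation effort is an approximate model worth? Consider a Markov chain with at most $n$ states at each time. Its transition probabilities can be evaluated on demand and are within relative error $\beta\le 1$ of those of a known chain. We show that its state at time $T$ can be sampled exactly with $O(1+T\beta^2\log(2nT))$ expected queries to the true chain. Direct simulation uses $T$ queries, and thinning uses order $T\beta$. If the multistep probabilities, transitions and bridges of the known chain are available at unit cost, and $\log n=T^{o(1)}$, then an expected running time of $(1+T\beta^2)T^{o(1)}$ is attainable. When $T\beta^2\ge1$, order $T\beta^2$ queries are necessary in the worst case, even with $n=O(T)$. The method subsamples the approximating martingales of Henderson and Glynn, for all target states at once.

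*Key words.* Markov chain, exact simulation, martingale, control variate, query complexity.

**Introduction.** A simulation analyst often has a tractable model that is nearly right. Henderson and Glynn (2002) asked for a general way to profit from such a model, and they supplied one. The value function of the tractable model defines a martingale for the true process, and the martingale serves as a control variate. Their method lowers the variance of a replication but does not shorten it. It also leaves open how much the best possible method could gain.

We settle this question, up to a logarithmic factor, for finite chains whose transition probabilities are known within relative error $\beta\le1$. Let $T$ be the horizon, let $n$ bound the number of states at each time, and put $\ell=\log(2nT)$. A *query* evaluates one true transition probability or simulates one true transition.

1. The state at time $T$ can be sampled exactly with $O(1+T\beta^2\ell)$ expected queries. No smoothness, reversibility or mixing is assumed, and $\beta$ may vary with the state.
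2. Suppose that the approximating chain's multistep probabilities, transitions and bridges are available at unit cost, and that $\log n=T^{o(1)}$. Then the entire computation can be done in expected time $(1+T\beta^2)T^{o(1)}$.
3. The mean of a $[0,1]$-valued function of the final state can be estimated with root mean square error $\epsilon$ from $O(1+T\beta^2\ell/\epsilon^2)$ expected queries. For $\epsilon\le\min\{1,\beta\sqrt T\}/320$, every method needs order $T\beta^2/\epsilon^2$ queries on some instance with $n=O(T/\epsilon^2)$.

Crude simulation needs order $T/\epsilon^2$ queries, so in this range the approximation is worth a factor of about $\beta^2$, however long the horizon. If $\beta$ is of order $T^{-1/2}$, as in heavy traffic, and $n$ is polynomial in $T$, then logarithmically many queries produce an exact sample.

The usual way to exploit bounds on transition probabilities is thinning (Lewis and Shedler 1979, Thanh et al. 2014). One writes the true kernel as $1-\beta$ times the approximate kernel plus a remainder, and consults the true model at a fraction $\beta$ of the steps. We know of no earlier method that improves on the resulting order $T\beta$ for general chains. Speculative sampling (Leviathan et al. 2023, Kosmala et al. 2026) is also exact, but it checks every drafted step and gains through parallelism. Beskos and Roberts (2005) simulate a class of one-dimensional diffusions exactly from finitely many points of a Brownian bridge. They rely on Itô's formula to simplify the likelihood ratio, which has no counterpart here.

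Several of our ingredients are known. Random evaluation of a Neumann series goes back to Ulam and von Neumann (Forsythe and Leibler 1950), and Bally and Kohatsu-Higa (2015) apply it to perturbation expansions of Markov processes. Łatuszyński et al. (2011) discuss acceptance decisions based on bounded unbiased estimators. Göbel et al. (2024) make accurate samplers exact by a rarely invoked exhaustive computation. Our Proposition 1 is a weighted form of an entropy inequality of Neyman (2013), proved by his method. What we add is the observation that this inequality makes the perturbation series of an arbitrary finite chain absolutely convergent over about $1/(\beta^2\ell)$ steps, together with the resulting algorithms and lower bounds.

Section 1 gives an example, and §2 sets out the model. Exact simulation over short and long horizons is treated in §§3 and 4, running time in §5, and lower bounds in §6. We apply the results to queues in §7 and discuss extensions and limitations in §8. Most proofs are in the Appendix.

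**1. A first example.** A random walk shows where the factor $\beta^2$ comes from.

EXAMPLE 1. Let $X_0=0$, and let $X_{t+1}=X_t\pm1$ with probabilities $(1\pm\beta b_t(X_t))/2$, where $|b_t|\le1$ and $\beta\le1/2$. We want $EX_T$. The symmetric walk suggests the value function $u(x)=x$. Subtracting the associated martingale from $X_T$ leaves
$$\beta\sum_{t<T}b_t(X_t).$$
Suppose first that $b_t$ does not depend on the state. If $U$ is uniform on $\{0,\dots,T-1\}$, then $\beta Tb_U$ is unbiased, uses one query, and has variance at most $\beta^2T^2$. The crude estimator uses $T$ queries and has variance of order $T$. The product of work and variance has therefore improved by a factor of order $\beta^2$.

If $b_t$ depends on the state, then we need $X_U$, and generating it seems to require the path that we hoped to avoid. However, the distribution of $X_U$ can itself be written in terms of approximating martingales, one for each possible value. We can therefore apply the same sampling step recursively. The difficulty is to control the recursion for an arbitrary chain.

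**2. Transient distributions.** Let $X=(X_t:0\le t\le T)$ be a Markov chain with $X_t\in S_t$ and $|S_t|\le n$. Its initial law $\mu$ is known, and its transition matrices $P_t$ are accessible only through queries. A query returns either a specified entry $P_t(x,z)$ or one draw from a specified row $P_t(x,\cdot)$. We are given transition matrices $Q_t$ and bounds $\beta_t(x)\in[0,\infty]$.

CONDITION 1. Whenever $\beta_t(x)<\infty$, we have $|P_t(x,z)-Q_t(x,z)|\le\beta_t(x)Q_t(x,z)$ for all $z$.

CONDITION 2. Condition 1 holds with $\beta_t(x)=\beta\le1$ for all $t$ and $x$.

Algorithms use exact real arithmetic and uniform random numbers. In §§3 and 4 we count only queries, and computations on $Q$ are not charged. In §5 we count every operation. Logarithms are natural, and constants in $O(\cdot)$ are universal unless stated otherwise.

Write $Q_{s,t}=Q_s\cdots Q_{t-1}$, with $Q_{t,t}$ the identity. Fix a target $y\in S_t$ and put $u_s=Q_{s,t}(\cdot,y)$. The approximating martingale of Henderson and Glynn (2002, §4) has increments $u_{s+1}(X_{s+1})-P_su_{s+1}(X_s)$. Subtracting it from $1\{X_t=y\}$ leaves
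$$u_0(X_0)+\sum_{s<t}(P_s-Q_s)u_{s+1}(X_s).$$
Taking expectations for every $y$, we find that the laws $p_t$ and $q_t$ of $X_t$ under the two models satisfy
$$p_t=q_t+\sum_{s<t}p_s(P_s-Q_s)Q_{s+1,t}.\tag{1}$$
Under Condition 2, the obvious bound on the total mass of the sum is $t\beta$, which corresponds to thinning. We will replace it by a bound of order $\beta\sqrt{t\ell}$.

**3. Exact simulation over a short horizon.** It is convenient to make time part of the state.

DEFINITION 1. A *stage* consists of a set $V$ with $|V|\le N$, where $N\ge2$, a set of exits $\partial\subset V$, an initial law $\mu$, matrices $P$ and $Q$, and a function $\beta:V\to[0,\infty)$. The rows of $P$ and $Q$ vanish on $\partial$ and are probability vectors elsewhere. We require that $|P(x,z)-Q(x,z)|\le\beta(x)Q(x,z)$ and that the directed graph of $Q$ have no cycles. The stage has *budget* $\kappa$ if $\sum\beta(x)^2\le\kappa$ along every directed path.

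Let $G=(I-Q)^{-1}$, so that $G(x,y)$ is the probability that the $Q$-chain started at $x$ visits $y$. Put
$$g=\mu G,\qquad p=\mu(I-P)^{-1},\qquad d_y(x,z)=G(z,y)-QG(x,y).$$
The restriction of $p$ to $\partial$ is the true exit law. Write $P(x,z)-Q(x,z)=\beta(x)Q(x,z)b(x,z)$ with $|b|\le1$. We have $p=g+p(P-Q)G$, and the rows of $P-Q$ sum to zero. Hence (1) takes the form
$$p(y)=g(y)+\sum_{x,z}p(x)\beta(x)Q(x,z)\,b(x,z)\,d_y(x,z).\tag{2}$$

PROPOSITION 1. *Consider a stage with budget $\kappa$. If $\nu$ is a probability on $V$ and $\nu G(y)>0$, then*
$$\sum_{x,z}\nu G(x)\,\beta(x)Q(x,z)\,|d_y(x,z)|\le\nu G(y)\sqrt{2\kappa\log\frac1{\nu G(y)}}.$$

The reason is that the transitions leading to $y$ carry at most $\log(1/\nu G(y))$ units of information about it in total. Most of them therefore have little influence on whether $y$ is reached.

PROPOSITION 2. *Consider a stage with budget $\kappa$, and suppose that $\theta=\sqrt{8\kappa\log N}\le1/6$.*

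(a) *The exit of the $P$-chain can be sampled exactly with at most $5$ expected queries.*

(b) *For $f:\partial\to[0,1]$, there is an unbiased estimator of $\sum_{y\in\partial}p(y)f(y)$ with variance at most $15\theta^2$ that uses at most one expected query.*

This proof contains the main construction, so we give it here.

PROOF OF PROPOSITION 2. We may assume that $\theta>0$. Proposition 1 is weak at targets that are very unlikely, so we add a little initial mass at every state. Define
$$w=(\mu+N^{-3}\mathbf 1)G,\qquad W=1+|V|N^{-3}\le5/4.$$
Then $w\ge g$ and $w/W\ge N^{-4}$. Every path ends at an exit, so
$$\sum_{y\in\partial}w(y)=W,\qquad\sum_{y\in\partial}(w(y)-g(y))\le N^{-2}.\tag{3}$$
Put $a_y(x,z)=w(x)\beta(x)Q(x,z)d_y(x,z)/w(y)$. Proposition 1, with $\nu=(\mu+N^{-3}\mathbf 1)/W$, gives $\sum_{x,z}|a_y(x,z)|\le\theta$ for every $y$. Dividing (2) by $w(y)$ gives
$$\frac{p(y)}{w(y)}=\frac{g(y)}{w(y)}+\sum_{x,z}a_y(x,z)\,b(x,z)\,\frac{p(x)}{w(x)}.\tag{4}$$

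Define a random variable $R(y)$ recursively. Select at most one pair, choosing $(x,z)$ with probability $|a_y(x,z)|/(2\theta)$. These probabilities sum to at most $1/2$. If no pair is selected, return $g(y)/w(y)$. Otherwise query $P(x,z)$ and return
$$R(y)=\frac{g(y)}{w(y)}+2\theta\,\operatorname{sgn}(a_y(x,z))\,b(x,z)\,R(x),$$
using fresh randomness for $R(x)$.

A selected $x$ strictly precedes $y$ in the graph. Induction along the graph, using (4) and $\theta\le1/6$, gives
$$ER(y)=\frac{p(y)}{w(y)},\qquad|R(y)|\le\frac32,\qquad\Big|R(y)-\frac{g(y)}{w(y)}\Big|\le3\theta\le\frac12.\tag{5}$$
The expected number of queries is at most $\sum_{i\ge1}2^{-i}=1$.

For (a), propose an exit $y$ with probability $w(y)/W$. If $g(y)\ge w(y)/2$, then $R(y)\in[0,3/2]$ by (5), and we accept with probability $2R(y)/3$. Otherwise we query all of the at most $N^2$ entries of $P$, compute $p(y)$, and accept with probability $2p(y)/(3w(y))$. This is at most one, by (5). We repeat until a proposal is accepted.

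In each round, $y$ is proposed and accepted with probability $2p(y)/(3W)$. The output is therefore exact, and the expected number of rounds is $3W/2$. In the second case above we have $w(y)<2(w(y)-g(y))$, so by (3) that case has probability at most $2N^{-2}/W$. A round thus uses at most $1+2/W$ expected queries. Wald's identity bounds the total by $3W/2+3<5$.

For (b), draw an exit $Y$ from $w/W$ and return
$$\sum_{y\in\partial}g(y)f(y)+Wf(Y)\Big(R(Y)-\frac{g(Y)}{w(Y)}\Big).$$
By (5), this is unbiased, and its second term is bounded in absolute value by $15\theta/4$. □

**4. Arbitrary horizons.** Each stage returns a true state with no weight attached, so stages can be joined without any accumulation of variance. We end a stage when its budget is used up.

THEOREM 3. *Suppose that Condition 1 holds, and let $N=n(T+1)^2$. Then $X_T$ can be sampled exactly with an expected number of queries at most*
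$$11+6\,E\sum_{t<T}\min\{1,\;288\,\beta_t(X_t)^2\log N\},$$
*where the expectation is under the true chain. Under Condition 2, this is $O(1+T\beta^2\ell)$.*

REMARK 1. Henderson and Glynn (2002, §9) suggest switching their martingale off where the approximation is poor. Theorem 3 does this automatically. States at which the approximation is known to be exact contribute nothing to the sum, and states about which nothing is known cost a bounded number of queries per visit.

REMARK 2. Under Condition 2, the relative entropy between the two path laws is at most $T\beta^2$. The true model is thus consulted about $\ell$ times per unit of this entropy bound, whatever the number of transitions.

THEOREM 4. *Suppose that Condition 2 holds, that $f:S_T\to[0,1]$, and that $0<\epsilon\le1$. There is an unbiased estimator of $Ef(X_T)$ with variance at most $\epsilon^2$ that uses $O(1+T\beta^2\ell/\epsilon^2)$ expected queries.*

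**5. Running time.** The sampler of §3 uses the matrix $G$, which may be expensive to form. We now show that the saving survives, up to a subpolynomial factor, when all work is counted. Arithmetic operations, uniform variates and queries have unit cost, and the sets $S_t$ can be listed. Tractability of $Q$ has the following meaning.

CONDITION 3. The following operations have unit cost: drawing from $\mu$; evaluating $Q_{s,t}(x,y)$; drawing from $Q_{s,t}(x,\cdot)$; and drawing the state of the $Q$-chain at a time $r\in(s,t)$, given its states at times $s$ and $t$.

THEOREM 5. *Under Conditions 2 and 3, $X_T$ can be sampled exactly in expected time at most*
$$c\,(1+T\beta^2)\,\ell\,\exp\Big(c\sqrt{\log T\,\log(2+\ell)}\Big),$$
*where $c$ is a universal constant. If $\log n=T^{o(1)}$, this is $(1+T\beta^2)T^{o(1)}$.*

The obstacle is to find an influential transition without scanning the path. We do so by searching through nested time intervals.

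Fix an integer $k\ge2$, and put
$$L=50\ell,\qquad a=2\sqrt{kL},\qquad\gamma_j=\beta(8a)^j.$$
A *level-$j$ interval* has the form $J=[ik^j,(i+1)k^j]$. Let $P_J$ and $Q_J$ be the transition matrices across $J$, and let $b_J=P_J/Q_J-1$ wherever $Q_J>0$. We construct random variables $Z_J(x,y)$, bounded by $\gamma_j$, whose means are very close to $b_J(x,y)$ on average. At level zero, $Z_J=b_J$ takes one query.

Let $J$ have level $j+1$, and fix the starting state $x$. Treat the $k$ subintervals of $J$ as single steps, and relabel their endpoints $0,\dots,k$. Write $P_s,Q_s,b_s,Z_s$ for the objects belonging to step $s$, and put $q_t=Q_{0,t}(x,\cdot)$. Set $R(0,x)=1$. For $1\le t\le k$ and $q_t(y)>0$, generate $R(t,y)$ as follows.

1. Draw a $Q$-bridge $Y_0=x,Y_1,\dots,Y_t=y$. Put $h_s=Q_{s,t}(\cdot,y)$.
2. For $s<t$, let $A_s(z)=Q_s(Y_s,z)$ and $B_s(z)=A_s(z)h_{s+1}(z)/h_s(Y_s)$. These are the free and the conditioned laws of the next step. Given the bridge, draw $z_s$ from $(A_s+B_s)/2$, independently over $s$, and set
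$$v_s=\frac{B_s(z_s)-A_s(z_s)}{B_s(z_s)+A_s(z_s)}.$$
3. If $\sum_s\lceil k|v_s|\rceil>ka$, return $1$.
4. Otherwise select at most one index, choosing $s$ with probability $|v_s|/(2a)$. If none is selected, return $1$. If $s$ is selected, return
$$1+4a\,\operatorname{sgn}(v_s)\,Z_s(Y_s,z_s)\,R(s,Y_s),$$
using fresh, independent randomness for the last two factors.

Finally, set $Z_J(x,y)=R(k,y)-1$.

Each level multiplies the length of the interval by $k$, but multiplies the bound $\gamma_j$ by only $16\sqrt{kL}$. We use the highest level at which $\gamma_j\le1/2$, and cross its intervals by rejection sampling from $Q_J$. The Appendix bounds the bias caused by Step 3 and then removes it.

**6. Lower bounds.** The results of this section hold even if a query reveals a whole row of $P_t$.

THEOREM 6. *Let $0<\beta\le1$ and $0<\epsilon\le\min\{1,\beta\sqrt T\}/320$. There are $\mu$, $Q$ and $f:S_T\to[0,1]$, with $n=\lceil\epsilon^{-2}\rceil(2T+1)$, that have the following property. Any algorithm that estimates $Ef(X_T)$ with root mean square error at most $\epsilon$, for every $P$ satisfying Condition 2, uses at least*
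$$\frac{T\beta^2}{51200\,\epsilon^2}$$
*expected queries for some such $P$. Consequently, if $T\beta^2\ge1$, exact sampling requires order $T\beta^2$ expected queries in the worst case, even with $n=O(T)$.*

In these parameter ranges, Theorems 3 and 4 are therefore optimal up to the factor $\ell$. The approximating chain in the proof is a simple random walk with a fixed label, so the lower bound also applies to the tractable chains of §5.

Some dependence on the number of states is unavoidable.

PROPOSITION 7. *For $0<\beta\le1$ and $n=2^T$, there is a $Q$ for which every exact sampler valid under Condition 2 uses at least $T\beta/2$ expected queries when $P=Q$.*

Thinning is thus optimal for some chains that remember their whole past. Taking $\beta=T^{-1/2}$ also shows that the factor $\ell$ in Theorem 3 cannot be replaced by $o(\sqrt\ell)$.

**7. Interacting queues in heavy traffic.** Fix $d$, and consider $d$ discrete-time queues with
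$$X_0=0,\qquad X_{t+1}=[X_t+\zeta_t]_+,$$
where the positive part is taken coordinatewise. Given $X_t=x$, the coordinates of $\zeta_t$ are independent, and the $i$th equals $\pm1$ with probabilities $(1\pm\Delta c_i(t,x))/2$. Here $0<\Delta\le1/(2d)$ measures the distance from critical load.

The functions $c_i$ are arbitrary subject to $|c_i|\le1$. They can represent load-dependent service, admission control or load balancing, and may be discontinuous. The natural heavy-traffic horizon is $T=\lceil\tau\Delta^{-2}\rceil$, with $\tau>0$ fixed.

Let $Q$ be the system with all $c_i=0$. Condition 2 holds with $\beta=2d\Delta$, and we may take $n=(T+1)^d$. Under $Q$, each queue is the image of an independent simple random walk under $s\mapsto\max\{s,-1-s\}$. Of the two preimages of a target, only one has the right parity. Transition probabilities and transitions are therefore binomial, and bridges are hypergeometric. Condition 3 holds, up to a factor $d$, if these standard evaluations and variates have unit cost.

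COROLLARY 8. *For fixed $d$ and $\tau$, as $\Delta\to0$, the vector $X_T$ can be sampled exactly with $O(\log(1/\Delta))$ expected evaluations of $(c_1,\dots,c_d)$. In the cost model just described, it can also be sampled exactly in expected total time $\Delta^{-o(1)}$. Both bounds are uniform over the functions $c_i$, with constants depending on $d$ and $\tau$.*

This follows from Theorems 3 and 5, since $T\beta^2$ is bounded and $\ell=O(\log(1/\Delta))$. Direct simulation takes order $\Delta^{-2}$ steps, and thinning takes order $\Delta^{-1}$.

**8. Extensions and limitations.** Other performance measures reduce to transient distributions. Sampling the state at a uniform time gives an unbiased estimator of a finite-horizon cumulative cost. A geometric time does the same for a cost discounted at a constant rate. Given a bound on the mixing time, a transient sample approximates the steady state.

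For a finite continuous-time chain whose rates are within relative error $\beta\le1$ of known rates, uniformize at twice the largest total jump rate of the known chain. Condition 2 then holds, including on the diagonal, and $T$ is a Poisson variable that can be drawn in advance.

Theorem 6 shows that, in general, an approximation with constant $\beta$ saves only a constant factor. For reversible chains it can save much more. Consider a chain on a connected graph with $n\ge3$ vertices and jump rates $c_{xy}/m(x)$. The positive weights $m$ are known, and the symmetric conductances $c_{xy}$ are available through queries.

PROPOSITION 9. *Suppose that known conductances satisfy $|c_e-\tilde c_e|\le\beta\tilde c_e$ on every edge, where $\beta<1$ is fixed. For $0<\epsilon\le1/2$, the mean commute time between two given vertices can be estimated with relative root mean square error $\epsilon$ from $(\log n)^{O(\log(1/\epsilon))}$ queries. The implied constant depends only on $\beta$. Computations on $\tilde c$ are not charged.*

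The bound does not depend on the size of the commute time. The proof replaces Proposition 1 by the localization theorem of Schild et al. (2018).

Three limitations should be stated. First, the approximating chain must have the same state space as the true one and come with a known error bound, so diffusion approximations are not covered directly. Second, our constants are large, and we make no claim about performance at moderate horizons. Third, we do not know whether the optimal factor in Theorem 3 is $\ell$, $\sqrt\ell$, or something in between.

**Appendix: Proofs.**

PROOF OF PROPOSITION 1. Put $h=G(\cdot,y)$. There are no cycles, so the terms with $x=y$ vanish, as do those with $h(x)=0$. For every other $x$ we have $Qh(x)=h(x)$, and
$$Q^y(x,z)=Q(x,z)h(z)/h(x)$$
is the transition law conditioned on visiting $y$. Let $K(x)=\sum_zQ^y(x,z)\log(h(z)/h(x))$ be its relative entropy with respect to $Q(x,\cdot)$. Pinsker's inequality gives
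$$\sum_zQ(x,z)|d_y(x,z)|=h(x)\,\|Q^y(x,\cdot)-Q(x,\cdot)\|_1\le h(x)\sqrt{2K(x)}.$$

Let $Y$ be the $Q$-chain started from $\nu$ and conditioned to visit $y$, and let $\sigma$ be the time of that visit. It visits $x$ before $\sigma$ with probability $\nu G(x)h(x)/\nu G(y)$. The left side of the asserted inequality, divided by $\nu G(y)$, is therefore at most
$$E\sum_{t<\sigma}\beta(Y_t)\sqrt{2K(Y_t)}\le\Big(2\kappa\,E\sum_{t<\sigma}K(Y_t)\Big)^{1/2},$$
by the Cauchy–Schwarz inequality.

Since $h(y)=1$, telescoping and Jensen's inequality give
$$E\sum_{t<\sigma}K(Y_t)=E\log\frac1{h(Y_0)}\le\log E\frac1{h(Y_0)}\le\log\frac1{\nu G(y)}.$$
The last step uses the fact that $Y_0$ has law $\nu(x)h(x)/\nu G(y)$. □

PROOF OF THEOREM 3. Let $\kappa=1/(288\log N)$ and
$$\omega_t(x)=\min\{T+1,\ \lceil T\beta_t(x)^2/\kappa\rceil\}.$$
Form a stage on the triples $(t,x,j)$ with $0\le t\le T$, $x\in S_t$ and $0\le j\le T$. There are at most $N$ of them. A triple is an exit if $t=T$ or $j+\omega_t(x)>T$, and it is then assigned error bound zero.

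Any other triple has error bound $\beta_t(x)$ and moves to $(t+1,z,j+\omega_t(x))$, with true probability $P_t(x,z)$ and approximate probability $Q_t(x,z)$. At such a triple, $\beta_t(x)^2\le\kappa\omega_t(x)/T$. The counter $j$ never exceeds $T$, so the stage has budget $\kappa$, and $\theta=1/6$.

Draw $X_0$ from $\mu$. Start a stage at the current time and state with $j=0$, and sample its exit by Proposition 2(a). If the exit time is $T$, stop. Otherwise simulate one true transition, and start a new stage. By the Markov property, the successive times and states have the joint law of the true chain observed at the stopping times defined by this rule. In particular, the output is exact.

Let $H$ be the number of directly simulated transitions. On a path of the true chain, each stage together with its following direct transition covers a set of times over which $\sum\omega_t(X_t)\ge T+1$. These sets are disjoint. Hence
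$$H\le\sum_{t<T}\frac{\omega_t(X_t)}{T+1}\le1+\sum_{t<T}\min\{1,\beta_t(X_t)^2/\kappa\}.$$
There are at most $H+1$ stages, and each uses at most $5$ expected queries given the past. The expected total is at most $5+6EH$. Finally, $\log N\le2\ell$. □

PROOF OF THEOREM 4. Keep $N$ and $\kappa$ from the preceding proof. If $T\beta^2>\kappa$, an exact sample costs at most $17T\beta^2/\kappa$ expected queries, and we average $f$ over $\lceil\epsilon^{-2}\rceil$ independent samples.

If $T\beta^2\le\kappa$, the pairs $(t,x)$ form a single stage with budget $T\beta^2$ and exits at $t=T$. Here $\theta^2=8T\beta^2\log N\le1/36$. We average $1+\lfloor15\theta^2/\epsilon^2\rfloor$ independent copies of the estimator in Proposition 2(b). □

The next two lemmas use the notation of §5.

LEMMA 10. *Draw $y$ from $q_t$ and carry out Steps 1 and 2. The probability of stopping at Step 3 is at most $\delta=\sqrt n\,(2/3)^L$.*

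PROOF. First fix $y$, and put $\alpha_s=\sum_z\sqrt{A_s(z)B_s(z)}>0$. Along the bridge,
$$E\Big[\sqrt{h_s(Y_s)/h_{s+1}(Y_{s+1})}\;\Big|\;Y_0,\dots,Y_s\Big]=\alpha_s.$$
The product over $s<t$ of these square roots is $\sqrt{q_t(y)}$. Dividing each by $\alpha_s$ and conditioning successively gives
$$E\prod_{s<t}\alpha_s^{-1}=q_t(y)^{-1/2}.$$

Given the bridge, the $v_s$ are independent, and
$$Ev_s^2=\frac12\sum_z\frac{(A_s(z)-B_s(z))^2}{A_s(z)+B_s(z)}\le\sum_z\Big(\sqrt{A_s(z)}-\sqrt{B_s(z)}\Big)^2=2(1-\alpha_s).$$
Since $(3/2)^u\le1+u/2$ on $[0,1]$, the conditional mean of $(3/2)^{v_s^2}$ is at most $2-\alpha_s\le\alpha_s^{-1}$. Averaging over the bridge and then over $y$ yields
$$E(3/2)^{\sum_sv_s^2}\le\sum_y\sqrt{q_t(y)}\le\sqrt n.$$
Thus $\sum_sv_s^2\le L$ except with probability $\delta$. When this inequality holds,
$$\sum_s\lceil k|v_s|\rceil\le k\sqrt{kL}+k\le ka.\qquad\square$$

LEMMA 11. *Let $J$ be a level-$j$ interval with $\gamma_j\le1/2$. Then $|Z_J|\le\gamma_j$, and generating $Z_J(x,y)$ takes expected time $O(k(j+1))$. For every $x$, its mean $\hat b_J$ satisfies*
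$$\sum_yQ_J(x,y)\,|\hat b_J(x,y)-b_J(x,y)|\le k^{6j}\delta.$$

PROOF. Let $e_j$ be the maximum of the left side over level-$j$ intervals and starting states. The claims hold at level zero, with $e_0=0$. Assume them at level $j$, and let $\gamma_{j+1}\le1/2$.

The selection probabilities in Step 4 sum to at most $1/2$. Since $4a\gamma_j=\gamma_{j+1}/2\le1/4$, induction on $t$ gives $|R(t,y)|\le2$ and $|R(t,y)-1|\le\gamma_{j+1}$. On average, one evaluation draws at most two bridges, each at cost $O(k)$, and makes at most one call to level $j$. This proves the first two claims.

Put $\rho_t(y)=ER(t,y)$ and $\hat p_t=q_t\rho_t$, with $\hat p_t(y)=0$ when $q_t(y)=0$. Then $\|\hat p_t\|_1\le2$. If $F$ is the event that Step 4 is reached, then
$$\rho_t(y)=1+E\Big[1_F\sum_{s<t}2v_s\,\hat b_s(Y_s,z_s)\,\rho_s(Y_s)\Big].\tag{A1}$$

Multiply (A1) by $q_t(y)$. By Lemma 10, deleting $1_F$ changes the resulting vector by at most $4k\delta$ in the $\ell^1$ norm. After this deletion, the $s$th term is
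$$\sum_{x',z}\hat p_s(x')\,Q_s(x',z)\,\hat b_s(x',z)\,\big[Q_{s+1,t}(z,y)-Q_{s,t}(x',y)\big].$$
To see this, note that $q_t(y)\Pr(Y_s=x')=q_s(x')h_s(x')$, and that $E[2v_s\varphi(z_s)\mid Y_s]=\sum_z(B_s(z)-A_s(z))\varphi(z)$ for any $\varphi$.

Replacing $\hat b_s$ by $b_s$ changes this term by at most $4e_j$ in $\ell^1$. Since $\sum_zQ_s(x',z)b_s(x',z)=0$, the term then equals $\hat p_s(P_s-Q_s)Q_{s+1,t}(y)$. We obtain a perturbed form of (1):
$$\hat p_t=q_t+\sum_{s<t}\hat p_s(P_s-Q_s)Q_{s+1,t}+\varepsilon_t,\qquad\|\varepsilon_t\|_1\le4k(e_j+\delta),$$
with $\varepsilon_0=0$.

Multiply the equation for $t$ by $Q_t$, and subtract it from the equation for $t+1$. This gives
$$\hat p_{t+1}=\hat p_tP_t+\varepsilon_{t+1}-\varepsilon_tQ_t.$$
Stochastic matrices do not increase the $\ell^1$ norm of a row vector, so $e_{j+1}\le8k^2(e_j+\delta)$. Hence $e_{j+1}+\delta\le k^6(e_j+\delta)$, and the last claim follows. □

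PROOF OF THEOREM 5. We may increase $\beta$ so that $\beta\ge T^{-1/2}$, since this at most doubles $1+T\beta^2$. If $\beta>1/2$, we simulate directly. Otherwise, take
$$k=\Big\lceil\exp\sqrt{\log T\,\log(256L)}\Big\rceil.$$
Let $D\ge0$ be the largest integer with $\gamma_D^2=\beta^2(256kL)^D\le1/4$, and put $m=k^D$. Then $m\le\beta^{-2}\le T$. Append identity transitions so that the horizon is a multiple of $m$. We show how to cross one level-$D$ interval $J$ exactly, from a given state $x$.

Write $p=P_J(x,\cdot)$ and $q=Q_J(x,\cdot)$. Propose $y$ from $q$, accept it with probability $2(1+Z_J(x,y))/3$, and repeat until acceptance. This takes at most three rounds on average. The output law $\bar p$ is proportional to $q(1+\hat b_J(x,\cdot))$, so $q/3\le\bar p\le3q$.

Put $\eta=(nT)^{-6}$. Lemma 11, normalization, and the choice $L=50\log(2nT)$ give
$$\|\bar p-p\|_1\le2T^6\delta\le\eta^2/3.\tag{A2}$$

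To remove this error, draw an independent uniform $U$. If $U<1-p(y)/\bar p(y)$, replace $y$ by a draw from the normalized positive part of $p-\bar p$. The result has law exactly $p$.

If $q(y)\ge\eta$, then (A2) gives $1-p(y)/\bar p(y)\le\eta$. So when $q(y)\ge\eta$ and $U\ge\eta$, we keep $y$ without further work. In the remaining case, which has probability at most $\eta+3n\eta\le4(nT)^{-5}$, we compute $p$ and $\bar p$ in full.

That computation takes $O((nT)^5)$ operations, as follows. We query all transition probabilities in $J$, obtain $p$ by matrix multiplication, and evaluate (A1) in order of increasing level and increasing $t$. The bridge, together with the running sum of the integers $\lceil k|v_s|\rceil$, is a Markov chain with at most $n(k^2+1)$ states. A backward recursion therefore evaluates one instance of (A1) in $O(n^3k^3)$ operations. There are at most $mkn^2$ instances. If $D\ge1$, then $k\le m\le T$, and if $D=0$, there are no instances. The correction thus adds $O(1)$ to the expected time.

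Crossing $J$ consequently takes expected time $O(k(D+1))$. By the maximality of $D$, the number of intervals is at most
$$2T/m\le8T\beta^2k(256L)^{D+1}.$$
Since $D\le\log T/\log k$, we have $(256L)^D\le k$ and $D\le k$. The total expected time is $O(T\beta^2Lk^4)$, which gives the stated bound. □

PROOF OF THEOREM 6. The state consists of a label $i\in\{1,\dots,M\}$, where $M=\lceil\epsilon^{-2}\rceil$, and a position $s$. Initially the label is uniform and $s=0$. The label never changes. Under $Q$, the position is a simple random walk. Under $P$, it moves by $\pm1$ at time $t$ with probabilities $(1\pm\beta\sigma_{t,i})/2$, where the $\sigma_{t,i}$ are unknown signs. Let
$$f(i,s)=\tfrac12\big(1+\sin(s/\sqrt T)\big),\qquad u=160\epsilon,\qquad\vartheta=\frac{u}{\beta\sqrt T}.$$
Both $u$ and $\vartheta$ are at most $1/2$. We compare two priors, under which the signs are independent with mean $\vartheta$ or $-\vartheta$.

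Averaged over the first prior, the walk has independent steps of mean $\beta\vartheta$. With $\xi=T^{-1/2}$, the characteristic function of its final position at $\xi$ is
$$\big(\cos\xi+\sqrt{-1}\,\beta\vartheta\sin\xi\big)^T.$$
Its modulus is at least $(1-1/(2T))^T\ge1/2$. Its argument is $T\arctan(\beta\vartheta\tan\xi)$. This lies in $[u/2,2u]$, because $\xi\le\tan\xi\le2\xi$ and $x/2\le\arctan x\le x$ on $[0,1]$. The imaginary part is therefore at least $u/8$.

It follows that the prior mean of $Ef(X_T)$ is at least $1/2+10\epsilon$. By symmetry, it is at most $1/2-10\epsilon$ under the second prior. Under either prior, $Ef(X_T)$ is an average of $M$ independent variables in $[0,1]$, so its standard deviation is at most $\epsilon/2$.

The algorithm's output is thus within $2\epsilon$ of the prior mean in root mean square. By Chebyshev's inequality, comparing the output with $1/2$ identifies the prior with error probability at most $0.04$. The two laws of the algorithm's record are then at total variation distance at least $0.92$. By Pinsker's inequality, their relative entropy is at least $3/2$.

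A query reveals at most one new sign. Each new sign contributes relative entropy
$$\vartheta\log\frac{1+\vartheta}{1-\vartheta}\le3\vartheta^2.$$
By the chain rule, the expected number of queries under the first prior is at least $1/(2\vartheta^2)=T\beta^2/(51200\epsilon^2)$. Some choice of signs requires at least this many.

For the last assertion, take $\epsilon=1/320$. Averaging $f$ over $320^2$ exact samples achieves this accuracy. □

PROOF OF PROPOSITION 7. Let $S_t=\{0,1\}^t$, and let $Q_t$ append a fair bit. Let $P^{(t)}$ agree with $Q$ except at time $t$, when it appends a one with probability $(1+\beta)/2$. The final laws under $Q$ and $P^{(t)}$ are at total variation distance $\beta/2$.

Run the sampler on both chains with the same random numbers. The outputs agree unless the run on $Q$ makes a query concerning time $t$. That event must therefore have probability at least $\beta/2$. Summing over $t$ completes the proof. □

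PROOF OF PROPOSITION 9. The mean commute time between $x$ and $y$ is $r\sum_zm(z)$, where $r$ is their effective resistance. Let $\tilde r$ be the resistance for $\tilde c$. By Rayleigh monotonicity, $r\ge\tilde r/2$.

Let $\nabla$ be the signed edge-vertex incidence matrix, and put
$$\tilde C=\operatorname{diag}(\tilde c),\qquad\mathcal L=\nabla^\top\tilde C\nabla,\qquad\Pi=\tilde C^{1/2}\nabla\mathcal L^+\nabla^\top\tilde C^{1/2}.$$
The matrix $\Pi$ is an orthogonal projection. Schild et al. (2018, Theorem 1.5) prove that, for every weighted graph on $n$ vertices, the matrix $\overline\Pi$ of absolute values of its entries has spectral norm $O(\log^2n)$. Put $\Lambda=\max\{1,\|\overline\Pi\|\}$.

Let $\Gamma=\operatorname{diag}(1-c_e/\tilde c_e)$ and $\phi=\tilde C^{1/2}\nabla\mathcal L^+(1_x-1_y)$, so that $\|\Gamma\|\le\beta$ and $\|\phi\|^2=\tilde r$. The true Laplacian is $\mathcal L-\nabla^\top\tilde C^{1/2}\Gamma\tilde C^{1/2}\nabla$. Expanding its inverse on the vectors of sum zero gives
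$$r=\tilde r+\sum_{j\ge1}\phi^\top\Gamma(\Pi\Gamma)^{j-1}\phi.$$
The $j$th term is at most $\beta^j\tilde r$ in absolute value. Truncation after $j_0=O(\log(1/\epsilon))$ terms therefore changes the sum by at most $\epsilon\tilde r/4$.

To estimate the $j$th term, draw edges $e_1,\dots,e_j$ with probability proportional to
$$\big|\phi(e_1)\Pi(e_1,e_2)\cdots\Pi(e_{j-1},e_j)\phi(e_j)\big|.$$
These weights are known, and their total is at most $\Lambda^{j-1}\tilde r$. Query the $j$ conductances. Return the total weight, times the sign of the displayed product, times $\prod_i\Gamma(e_i,e_i)$. This estimator is unbiased and bounded by $\Lambda^{j-1}\tilde r$.

Average $\lceil16j_0\Lambda^{2j_0}/\epsilon^2\rceil$ independent copies for each $j\le j_0$. The sum of the averages has standard deviation at most $\epsilon\tilde r/4$. The overall root mean square error is thus at most $\epsilon\tilde r/2\le\epsilon r$, and the number of queries is $(\log n)^{O(\log(1/\epsilon))}$. □
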